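\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\pt}{\partial_t}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\by}{\boldsymbol y}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\be}{\boldsymbol e}
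\newcommand{\bk}{\boldsymbol k}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bn}{\mathbf n}
\newcommand{\mz}{\boldsymbol\zeta}
\newcommand{\vs}{\boldsymbol\varsigma}
\newcommand{\U}{\mathcal U}
\newcommand{\Us}{\mathcal U_\sigma}
\newcommand{\Ua}{\mathcal U_{ad}}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\J}{\mathcal J}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\BB}{\mathfrak B}
\newcommand{\Vd}{\mathbf V_{\rm div}}
\newcommand{\sV}{\mathsf V}
\newcommand{\sU}{\mathsf U}
\newcommand{\sG}{\mathsf G}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sK}{\mathsf K}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\begin{document}
\title[Second-order conditions and the Darcy limit]{Sparse optimal control of a sixth-order Cahn--Hilliard--Brinkman system: no-gap second-order conditions and boundary layers in the Darcy limit}
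\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study sparse control of a three-dimensional Brinkman flow coupled with a sixth-order Cahn--Hilliard equation with regular potential and constant mobility. The control is a force in a ball of $L^2$, and the cost contains its $L^1$-norm. First-order necessary conditions are known for constant viscosity $\eta>0$. We prove them for every $\eta\ge0$, which includes Darcy's law. With one more derivative of the nonlinearities, we give a second-order condition that is necessary and sufficient for quadratic growth.

We then let $\eta\to0$, assuming a positive Tikhonov weight, an $H^3$ initial datum and a target velocity in $L^2(0,T;H^1)$. A nonlinear boundary layer problem determines the term of order $\sqrt\eta$ in the optimal value. Near a Darcy solution satisfying the second-order condition, it also gives the optimal controls up to $o(\eta^{1/4})$ in $L^2$. An explicit inequality then decides whether they converge at the exact rate $\eta^{1/4}$ or faster. An example shows that viscosity can switch the force on at a wall near which the Darcy control and its adjoint velocity both vanish.
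\end{abstract}
\maketitle

\section{Introduction}
Free energies that penalize the curvature of a diffuse interface lead to Cahn--Hilliard equations of order six. They are used for membranes and amphiphilic mixtures. In a porous medium the velocity of such a mixture obeys Brinkman's law, or Darcy's law when the viscosity is neglected. We steer the mixture by a force which should vanish on a large set. We ask when a stationary force is optimal, and how well the optimal force for Darcy's law predicts the one for Brinkman's law.

\subsection{Model and problem description}
Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $\bn$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For a constant $\eta\ge0$ the state system is
\begin{equation}\label{CHB}
\left\{\begin{aligned}
&-\eta\Delta\bv+\lm(\vp)\bv+\nabla p=\mu\nabla\vp+\bg,\qquad \dv\bv=0&&\text{in }Q,\\
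&\pt\vp+\bv\cdot\nabla\vp-\Delta\mu=S(\vp)&&\text{in }Q,\\
&\mu=-\Delta w+(f'(\vp)+\nu)w,\qquad w=-\Delta\vp+f(\vp)&&\text{in }Q,\\
&\partial_{\bn}\mu=\partial_{\bn}w=\partial_{\bn}\vp=0\ \text{ on }\Sigma,\qquad \vp(0)=\vp_0.
\end{aligned}\right.
\end{equation}
On $\Sigma$ we impose $\bv=0$ if $\eta>0$, and $\bv\cdot\bn=0$ if $\eta=0$. Here $\vp$ is the order parameter, $S$ is a mass source and $f=F'$ is the derivative of a double-well potential. The chemical potential $\mu$ is the first variation of
\[
\mathcal E(\vp)=\frac12\int_\Omega|-\Delta\vp+f(\vp)|^2+\nu\int_\Omega\Big(\frac12|\nabla\vp|^2+F(\vp)\Big).
\]
Fix $\beta_1,\dots,\beta_4,\kappa\ge0$, $M>0$ and square integrable targets $\bv_Q,\vp_Q,\vp_T$. Problem $\textbf{(CP)}_\eta$ is to minimize
\begin{equation}\label{cost}
\frac{\beta_1}2\int_Q|\bv-\bv_Q|^2+\frac{\beta_2}2\int_Q|\vp-\vp_Q|^2+\frac{\beta_3}2\int_\Omega|\vp(T)-\vp_T|^2+\frac{\beta_4}2\int_Q|\bg|^2+\kappa\int_Q|\bg|
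\end{equation}
subject to \eqref{CHB} and
\[
\bg\in\Ua:=\{\bg\in\U:\|\bg\|_\U\le M\},\qquad \U:=L^2(Q;\R^3).
\]
Throughout, $|\cdot|$ is the Euclidean norm.

\subsection{State of the art and novelty}
Colli, Gilardi, Signori and Sprekels \cite{CGSS25} introduced the model with a traction-free boundary condition. They proved existence, uniqueness for constant positive viscosity and mobility, and existence for the Darcy system as a subsequential limit. Problem $\textbf{(CP)}_\eta$ with $\eta>0$ is due to Bag \cite{Bag}, who obtained differentiability of the control-to-state operator, existence of optimal controls and first-order necessary conditions. Second-order conditions are left open there. A parallel first-order theory with box constraints, again for fixed $\eta>0$, is given in \cite{CGSS26}. These two papers are the closest to ours. Control of the sixth-order equation without flow, and with Navier--Stokes flow, is treated in \cite{CGSS24,SiW}.

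For the fourth-order equation, second-order conditions for sparse controls appear in \cite{CS}. The Darcy limit of the states is studied in \cite{BCG,EG}, and optimality conditions for two-dimensional Darcy systems are derived in \cite{SpW,ACGW}. Boundary layers in singularly perturbed control problems go back to Lions \cite{Lions}; see \cite{Bertrand,Danilin} for expansions with scalar equations and smooth costs. We know of no second-order analysis of $\textbf{(CP)}_\eta$ and of no result on its Darcy limit.

Our results hold in three dimensions without any smallness of the data.
\begin{enumerate}
\item For every $\eta\ge0$ the state system is well posed, and the control-to-state operator is $C^1$ in the energy norm, with bounds independent of $\eta$ (Theorem \ref{thm:S}). The first-order conditions of \cite{Bag} hold for all $\eta\ge0$, in pointwise form (Theorem \ref{thm:first}). Here $F\in C^5$ and $\lm,S\in C^1$, under the growth conditions of Section \ref{sec:pre}.
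\item If $F\in C^6$ and $\lm,S\in C^2$, we characterize quadratic growth by a second-order condition, for all $\eta,\kappa,\beta_i\ge0$ (Theorem \ref{thm:second}). This settles the question left open in \cite{Bag}.
\item Assume in addition $\beta_4>0$, $\vp_0\in H^3(\Omega)$ and $\bv_Q\in L^2(0,T;H^1)$. Then the optimal values satisfy
\[
\mathfrak m_\eta=\mathfrak m_0+\sqrt\eta\,\min\{\BB(\bar\bg):\bar\bg\text{ solves }\textbf{(CP)}_0\}+o(\sqrt\eta),
\]
where $\BB$ is computed from a system of ordinary differential equations on a half-line. If $\bar\bg$ satisfies the second-order condition, the stationary controls converging to it have the form
\[
\bg_\eta=\bar\bg+\sG\big(\pi x,t,\operatorname{dist}(x,\Gamma)/\sqrt\eta\big)+o(\eta^{1/4})\quad\text{in }L^2(Q).
\]
Here $\pi$ is the projection onto $\Gamma$, and the profile $\sG$ comes from the same system. We determine exactly where $\sG$ vanishes (Theorem \ref{thm:limit}).
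\end{enumerate}
When $\sG\equiv0$ we prove the rate $o(\eta^{1/4})$ but do not identify the exact one.

Several ideas are borrowed. The thresholding formula for $L^1$ costs goes back to Stadler \cite{Stadler}. Our second-order proof follows the contradiction scheme of Casas, Herzog and Wachsmuth \cite{CHW12}. Curvature terms of the kind we meet occur in \cite{CHW17} for directional sparsity and, abstractly, in \cite{CW}. The expansion of $\mathfrak m_\eta$ is in the spirit of \cite{AB}. We use Kato's solenoidal corrector \cite{Kato}, and we obtain regularity from a contractive iteration as in Koshelev \cite{Kosh}.

The main difficulty in the Darcy limit is that the optimality system is nonsmooth and the problem is nonconvex. We freeze the phase field and its adjoint, which leaves a convex problem. We then show that the freezing error is of lower order than the boundary layer.

\subsection{Organization of the paper}
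Section \ref{sec:pre} lists the assumptions and tools. Section \ref{sec:diff} treats the control-to-state operator, Section \ref{sec:ocp} the optimality conditions, and Section \ref{sec:darcy} the limit $\eta\to0$. The letters $c,C$ stand for positive constants that may vary between occurrences and never depend on $\eta$.

\section{Notation, assumptions and preliminaries}\label{sec:pre}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$, also for vectors and matrices. Let $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{z\in H^2(\Omega):\partial_{\bn}z=0\}$. Let $\mathbb L^2_\sigma$ be the space of solenoidal $L^2$ fields with zero normal trace, and $\Vd$ the space of solenoidal $H^1_0$ fields. The Leray projector $\PP$ onto $\mathbb L^2_\sigma$ has kernel $\nabla V$ and is bounded on $H^1$ \cite[Chapter I]{Temam}. Put $\Us=L^2(0,T;\mathbb L^2_\sigma)$. The Stokes operator $A$ is the self-adjoint operator in $\Us$ defined by the form $(\nabla\cdot,\nabla\cdot)$ on $L^2(0,T;\Vd)$. For $\eta=0$, $\eta A$ means the zero operator on $\Us$.

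A map between Banach spaces is \emph{of class $C^k_b$} if it is $C^k$ and its derivatives of order $0,\dots,k$ are bounded on bounded sets. Fix $k\in\{1,2\}$. We always assume:
\begin{itemize}
\item[(A1)] $\eta\ge0$, $\nu\in\R$ and $\vp_0\in W$.
\item[(A2)] $\lm\in C^k(\R)$ and $\lm\ge\lm_*>0$.
\item[(A3)] $S(s)=-\sigma s+h(s)$, with $\sigma\in\R$ and $h\in C^k(\R)$ bounded.
\item[(A4)] $F\in C^{4+k}(\R)$ and $f(s)/s\to+\infty$ as $|s|\to\infty$.
\item[(A5)] $f'(s)\ge-C_1$, $|F(s)|\le C_2(|sf(s)|+1)$ and $|sf'(s)|\le C_3(|f(s)|+1)$.
\end{itemize}
The potential $F(s)=\frac14(s^2-1)^2$ is admissible.

Applied to scalars, $\Delta$ is the Neumann Laplacian. Let $D_s$ be the domain of $(I-\Delta)^{s/2}$ for $s\ge0$, and $D_{-s}=D_s'$. Thus $D_1=V$, $D_2=W$ and $D_s\subset H^s(\Omega)$ for $s\ge0$. Put
\[
\X_s=H^1(0,T;D_{s-3})\cap L^2(0,T;D_{s+3})\subset C([0,T];D_s).
\]
By eigenfunction expansion, $\psi\mapsto(\pt\psi-\Delta^3\psi,\psi(0))$ is an isomorphism from $\X_s$ onto $L^2(0,T;D_{s-3})\times D_s$, and
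\begin{equation}\label{maxreg}
\|\psi(t)\|_{D_s}^2+\int_0^t\|\psi\|_{D_{s+3}}^2\le C\|\psi(0)\|_{D_s}^2+C\int_0^t\|\pt\psi-\Delta^3\psi\|_{D_{s-3}}^2 .
\end{equation}
The energy space is $\X:=\X_2$. By \cite[Corollary 4]{Simon} it embeds compactly into
\[
\Y:=C([0,T];W^{1,4}(\Omega))\cap L^2(0,T;W^{4,4}(\Omega))\subset C(\overline Q).
\]
We use two further classical results.
\begin{itemize}
\item \emph{Global inversion} \cite[Chapter 3]{AP}. A proper $C^1$ map between Banach spaces whose derivative is everywhere an isomorphism is bijective.
\item \emph{Gaffney's identity} \cite[Theorem 3.1.1.1]{Grisvard}. If $\mz\in H^1(\Omega;\R^3)$ and $\mz\cdot\bn=0$, then
\begin{equation}\label{gaffney}
\Big|\int_\Omega\big(|\nabla\mz|^2-|\curl\mz|^2-|\dv\mz|^2\big)\Big|\le C\int_\Gamma|\mz|^2 .
\end{equation}
\end{itemize}

For $\Lambda\in C(\overline Q)$ with $\min\Lambda>0$, put $R_\eta(\Lambda)=(\eta A+\PP\Lambda)^{-1}\PP$. This operator is self-adjoint on $\U$ and acts pointwise in time.

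\begin{lemma}\label{lem:R}
Let $\Lambda\ge\lm_*$. Then $\|R_\eta(\Lambda)\by\|+\sqrt\eta\|\nabla R_\eta(\Lambda)\by\|\le C\|\by\|$, and the same bound holds at a.e.\ fixed time. The map $\Lambda\mapsto R_\eta(\Lambda)\in\mathcal L(\U)$ is smooth, and each derivative is bounded on $\{\Lambda\ge\lm_*\}$ uniformly in $\eta$. If $\eta_n\to0$, $\Lambda_n\to\Lambda$ uniformly and $\by_n\to\by$ in $\U$, then $R_{\eta_n}(\Lambda_n)\by_n\to R_0(\Lambda)\by$ in $\U$.
\end{lemma}
\begin{proof}
The field $\bz_\eta=R_\eta(\Lambda)\by$ satisfies $\eta\|\nabla\bz_\eta\|^2+(\Lambda\bz_\eta,\bz_\eta)=(\by,\bz_\eta)$, and likewise at fixed time. This gives the bound. Smoothness follows from $R_\eta(\Lambda+\Lambda')=(I+R_\eta(\Lambda)\Lambda')^{-1}R_\eta(\Lambda)$ and the Neumann series.

For the last claim it therefore suffices to fix $\Lambda$ and $\by$. The weak formulation gives $\bz_\eta\wto\bz_0$. Moreover $\limsup(\Lambda\bz_\eta,\bz_\eta)\le(\by,\bz_0)=(\Lambda\bz_0,\bz_0)$, so the convergence is strong.
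\end{proof}

Eliminating $w$, we write $\mu(\vp)=\Delta^2\vp+N(\vp)$ and $\ba(\vp)=\mu(\vp)\nabla\vp$, where
\[
N(\vp)=-(2f'(\vp)+\nu)\Delta\vp-f''(\vp)|\nabla\vp|^2+(f'(\vp)+\nu)f(\vp).
\]
For $\vp\in\Y$ these are understood as pointwise differential expressions.

\begin{definition}
A pair $(\bv,\vp)\in\Us\times\X$ is a \emph{weak solution} of \eqref{CHB} if
\begin{gather}
\bv=R_\eta(\lm(\vp))\big(\bg+\ba(\vp)\big),\label{Br}\\
\pt\vp+\bv\cdot\nabla\vp-\Delta\mu(\vp)=S(\vp)\ \text{ in }L^2(0,T;V'),\qquad\vp(0)=\vp_0.\label{CH}
\end{gather}
\end{definition}
For $\eta>0$ this is the class of solutions used in \cite{Bag}.

\section{Differentiability of the control-to-state operator}\label{sec:diff}
We treat the coupled system together with equation \eqref{CH} for a prescribed velocity. For $\by\in\U$, let $\bv(\vp,\by)$ denote either of the two laws
\begin{equation}\label{laws}
\bv(\vp,\by)=\PP\by\qquad\text{or}\qquad\bv(\vp,\by)=R_\eta(\lm(\vp))\big(\by+\ba(\vp)\big).
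\end{equation}
Define
\[
\mathcal N(\vp,\by)=\bv(\vp,\by)\cdot\nabla\vp-\Delta N(\vp)-S(\vp),\qquad
\mathcal G(\vp,\by)=\big(\pt\vp-\Delta^3\vp+\mathcal N(\vp,\by),\,\vp(0)\big).
\]

\subsection{Linearized system}
\begin{lemma}\label{lem:N}
The maps $N:\Y\to L^2(0,T;V)$, $\ba:\Y\to\U$ and $\mathcal N:\Y\times\U\to L^2(0,T;V')$ are of class $C^k_b$, uniformly in $\eta$. At a fixed time, if $\|\vp\|_W\le K$, then
\begin{equation}\label{Nest}
\|N(\vp)\|_V\le C_K(1+\|\vp\|_{H^3}),\qquad
\|N'(\vp)\psi\|_V\le C_K\big(\|\psi\|_{H^3}+\|\vp\|_{H^3}\|\psi\|_W\big).
\end{equation}
\end{lemma}
\begin{proof}
Both $N$ and $\nabla N$ are sums of terms $\chi(\vp)P$. Here $\chi\in C^k(\R)$, and $P$ is a component of one of
\[
1,\quad\nabla\vp,\quad\nabla^2\vp,\quad\nabla^3\vp,\quad\nabla\vp\otimes\nabla\vp,\quad\nabla\vp\otimes\nabla^2\vp,\quad\nabla\vp\otimes\nabla\vp\otimes\nabla\vp .
\]
The map $\vp\mapsto\chi(\vp)$ is $C^k_b$ on $C(\overline Q)$. Since $H^3\subset W^{2,4}\cap W^{1,\infty}$, each multilinear expression in the list is bounded in $L^2(\Omega)$ by the $H^3$-norm of one factor times the $W^{1,4}$-norms of the others. This proves the claims on $N$.

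Consequently $\mu:\Y\to L^2(0,T;L^4)$ is $C^k_b$. The remaining claims follow from $\nabla\vp\in C([0,T];L^4)$, Lemma \ref{lem:R} and $L^{4/3}(\Omega)\subset V'$.
\end{proof}

\begin{proposition}\label{prop:lin}
For both laws \eqref{laws} and all $(\vp,\by)\in\X\times\U$, the operator $\partial_\vp\mathcal G(\vp,\by):\X\to L^2(0,T;V')\times W$ is an isomorphism. Its inverse is bounded uniformly in $\eta$ and for $(\vp,\by)$ in bounded sets.
\end{proposition}
\begin{proof}
Write $\bv=\bv(\vp,\by)$ and $\theta=\Delta^2\psi+N'(\vp)\psi$. The linearized velocity $\bw$ is zero for the first law. For the second it is
\[
\bw=R_\eta(\lm(\vp))\big(\theta\nabla\vp+\mu\nabla\psi-\lm'(\vp)\psi\bv\big).
\]
So at a.e.\ time $\|\bw\|_{L^2}\le C(\|\theta\|_{L^4}+\|\mu\|_{L^4}\|\nabla\psi\|_{L^4}+\|\bv\|_{L^2}\|\psi\|_{L^\infty})$. We have
\[
\partial_\vp\mathcal N\,\psi=\bw\cdot\nabla\vp+\bv\cdot\nabla\psi-\Delta N'(\vp)\psi-S'(\vp)\psi .
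\]
Using \eqref{Nest} and Ehrling's lemma for the compact embedding $D_5\subset W^{4,4}$, we get
\[
\|\partial_\vp\mathcal N\,\psi\|_{V'}\le C\|\psi\|_{W^{4,4}}+m(t)\|\psi\|_W\le\delta\|\psi\|_{D_5}+(C_\delta+m(t))\|\psi\|_W ,
\]
where $m=C(1+\|\vp\|_{H^5}+\|\bv\|_{L^2})$ is bounded in $L^2(0,T)$.

Suppose $\pt\psi-\Delta^3\psi+\tau\,\partial_\vp\mathcal N\psi=r$ with $\tau\in[0,1]$. Apply \eqref{maxreg} with $s=2$, take $\delta$ small and use Gronwall's lemma. Then estimate $\pt\psi$ from the equation. This gives
\[
\|\psi\|_\X\le C\big(\|r\|_{L^2(0,T;V')}+\|\psi(0)\|_W\big)
\]
uniformly in $\tau$. The method of continuity concludes the proof.
\end{proof}

\subsection{Differentiability of $\mathcal S_\eta$}
\begin{theorem}\label{thm:S}
Assume (A1)--(A5).
\begin{itemize}
\item[(i)] For each $\bv\in\Us$, problem \eqref{CH} has a unique solution $\vp[\bv]\in\X$. The map $\bv\mapsto\vp[\bv]$ is $C^k_b$. If $\bv_n\wto\bv$, then $\vp[\bv_n]\to\vp[\bv]$ in $\Y$.
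\item[(ii)] For each $\eta\ge0$ and $\bg\in\U$, system \eqref{CHB} has a unique weak solution $\mathcal S_\eta(\bg)=(\bv_\eta(\bg),\vp[\bv_\eta(\bg)])$. The map $\mathcal S_\eta:\U\to\Us\times\X$ is $C^k_b$, with bounds independent of $\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{A priori estimate.} We use the energy method, as in \cite{CGSS25}. Let $\vp\in\X$ satisfy $\mathcal G(\vp,\by)=(r,\vp^0)$, with $\by,r,\vp^0$ in bounded sets. By (A4) and (A5),
\begin{gather*}
\|w\|_H^2\ge\|\Delta\vp\|_H^2+\|f(\vp)\|_H^2-2C_1\|\nabla\vp\|_H^2,\qquad\|\nabla\vp\|_H^2\le\|\Delta\vp\|_H\|\vp\|_H,\\
\|\vp\|_H\le\delta\|f(\vp)\|_H+C_\delta,\qquad\|F(\vp)\|_{L^1}\le C(1+\|\vp\|_H\|f(\vp)\|_H).
\end{gather*}
Hence $E:=\mathcal E(\vp)+C\ge c(1+\|\vp\|_W^2+\|f(\vp)\|_H^2)$ for a suitable $C$.

Testing the equation with $1$ bounds the mean of $\vp$, and so also the mean of $S(\vp)$. Since $|f'|\le C(1+|f|)$, we have $|\int_\Omega\mu|=|\int_\Omega(f'(\vp)+\nu)w|\le CE$. The chain rule $E'=\langle\pt\vp,\mu\rangle$ holds on $C^1([0,T];D_5)$. It extends to $\X$ by density and Lemma \ref{lem:N}. Therefore
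\[
E'+\|\nabla\mu\|_H^2=-\int_\Omega\mu\,\bv\cdot\nabla\vp+\int_\Omega S(\vp)\mu+\langle r,\mu\rangle .
\]
Splitting off the mean of $\mu$, we bound the last two terms by $\frac14\|\nabla\mu\|_H^2+C(1+\|r\|_{V'}^2)E$.

For the first law, the transport term equals $\int_\Omega\vp\,\bv\cdot\nabla\mu\le\frac14\|\nabla\mu\|_H^2+C\|\by\|_{L^2}^2E$. For the second, testing the velocity equation with $\bv$ bounds it by $\int_\Omega(\by\cdot\bv-\lm_*|\bv|^2)\le C\|\by\|_{L^2}^2$.

Gronwall's lemma now bounds $\vp$ in $L^\infty(0,T;W)$ and $\mu$ in $L^2(0,T;V)$. By \eqref{Nest}, $\|\vp\|_{D_5}\le C(1+\|\mu\|_V+\|\vp\|_{H^3})$. Ehrling's lemma then bounds $\vp$ in $L^2(0,T;D_5)$, hence in $\Y$. By Lemma \ref{lem:N} and the equation, $\vp$ is bounded in $\X$.

\textbf{Existence and uniqueness.} Fix $\by$ and suppose that $\mathcal G(\vp_n,\by)$ converges. Then $(\vp_n)$ is bounded in $\X$, so a subsequence converges in $\Y$. Along it $\mathcal N(\vp_n,\by)$ converges in $L^2(0,T;V')$, and thus $\vp_n$ converges in $\X$. So $\mathcal G(\cdot,\by)$ is proper. By Proposition \ref{prop:lin} and global inversion, it is bijective.

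\textbf{Dependence on the data.} The implicit function theorem, applied to $\mathcal G(\vp,\by)=(0,\vp_0)$, gives $C^k$ dependence on $\by$. Differentiating this identity, we get the bounds from Lemma \ref{lem:N} and Proposition \ref{prop:lin}. The two laws give (i) and (ii), respectively.

Finally let $\bv_n\wto\bv$. Every subsequence of $\vp[\bv_n]$ has a further subsequence converging weakly in $\X$ and strongly in $\Y$. The limit solves \eqref{CH}, so it equals $\vp[\bv]$.
\end{proof}

We can now eliminate the phase field. Define a $C^k_b$ map on $\Us$, independent of $\eta$, by
\[
B(\bv)=\PP\big(\lm(\vp[\bv])\bv-\ba(\vp[\bv])\big).
\]
The state system is equivalent to
\begin{equation}\label{state}
\eta A\bv+B(\bv)=\PP\bg .
\end{equation}
Thus the restriction of $\bv_\eta$ to $\Us$ is the inverse of $\eta A+B$. By \eqref{state} it is also $C^k$ with values in the domain of $\eta A$. The chain rule gives
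\begin{equation}\label{inverse}
\big(\eta A+B'(\bv)\big)^{-1}=\bv_\eta'(\bg)|_{\Us}\qquad\text{for }\bv=\bv_\eta(\bg).
\end{equation}

\section{The optimal control problem}\label{sec:ocp}
Let $\ell(\bv)$ be the sum of the first three terms of \eqref{cost} with $\vp=\vp[\bv]$. The reduced cost is
\[
\J_\eta(\bg)=\F_\eta(\bg)+\frac{\beta_4}2\|\bg\|^2+\kappa\int_Q|\bg|,\qquad\F_\eta(\bg):=\ell(\bv_\eta(\bg)).
\]
Local solutions are understood with respect to the norm of $\U$.

\subsection{Existence of an optimal control}
\begin{proposition}\label{prop:exist}
Let $\eta_n\to\eta\ge0$ and $\bg_n\wto\bg$ in $\U$. Then $\bv_{\eta_n}(\bg_n)\wto\bv_\eta(\bg)$ and $\liminf\F_{\eta_n}(\bg_n)\ge\F_\eta(\bg)$. If $\eta=0$ and $\bg_n\to\bg$ strongly, the velocities converge strongly. In particular, $\textbf{(CP)}_\eta$ has a solution for every $\eta\ge0$.
\end{proposition}
\begin{proof}
The velocities $\bv_n$ are bounded. If $\bv_n\wto\bv$ along a subsequence, Theorem \ref{thm:S}(i) gives $B(\bv_n)\wto B(\bv)$ and $\liminf\ell(\bv_n)\ge\ell(\bv)$. Testing \eqref{state} with elements of the domain of $A$ shows that $\bv=\bv_\eta(\bg)$. Strong convergence follows from \eqref{Br} and Lemma \ref{lem:R}. Existence follows by the direct method.
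\end{proof}

\subsection{The optimality system}
For $\bv,\bu\in\Us$ put $\HH(\bv,\bu)=\ell(\bv)+(B(\bv),\bu)$. With $\vp=\vp[\bv]$, define
\begin{align*}
L_{\bv}\psi&=\pt\psi+\bv\cdot\nabla\psi-\Delta\mu'(\vp)\psi-S'(\vp)\psi,\\
\xi_{\bv,\bu}(\psi)&=\beta_2(\vp-\vp_Q,\psi)+\beta_3\int_\Omega(\vp(T)-\vp_T)\psi(T)+\big(\lm'(\vp)\psi\bv-\ba'(\vp)\psi,\bu\big).
\end{align*}
Then $\xi_{\bv,\bu}\in\Y'$. By Proposition \ref{prop:lin} there is a unique $\vp^a\in L^2(0,T;V)$ with
\begin{equation}\label{phia}
\int_0^T\langle L_{\bv}\psi,\vp^a\rangle=-\xi_{\bv,\bu}(\psi)\qquad\text{for all }\psi\in\X\text{ with }\psi(0)=0 .
\end{equation}
It stays bounded when $(\bv,\bu)$ does. The function $\psi=\vp'[\bv]\bw$ solves $L_{\bv}\psi=-\bw\cdot\nabla\vp$, so $\vp'[\bv]^*\xi_{\bv,\bu}=\PP(\vp^a\nabla\vp)$. Consequently
\begin{equation}\label{Hv}
\partial_{\bv}\HH(\bv,\bu)=\PP\big(\lm(\vp)\bu+\beta_1\bv-\bb(\bv,\bu)\big),\qquad\bb(\bv,\bu):=\beta_1\bv_Q-\vp^a\nabla\vp .
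\end{equation}

For $\bv=\bv_\eta(\bg)$, the \emph{adjoint velocity} $\bu=\bu_\eta(\bg)$ is the solution of
\begin{equation}\label{adj}
\eta A\bu+\partial_{\bv}\HH(\bv,\bu)=0,\qquad\text{that is,}\qquad(\eta A+B'(\bv)^*)\bu=-\ell'(\bv).
\end{equation}
By \eqref{inverse} it exists, is unique, and satisfies $\F_\eta'(\bg)=-\bu_\eta(\bg)$. Equations \eqref{phia} and \eqref{adj} are the adjoint system of \cite{Bag} in transposed form, with $\bu=\bv^a$ and with $\mu^a,w^a$ eliminated.

\begin{lemma}\label{lem:compact}
Let $k=2$. The maps
\[
\bv\mapsto\lm(\vp[\bv])\in C(\overline Q),\qquad\bv\mapsto\ba(\vp[\bv])\in\U,\qquad(\bv,\bu)\mapsto\PP\bb(\bv,\bu)\in\Us
\]
are $C^1$ and have compact derivatives. The operators $B'(\bv)-\PP\lm(\vp[\bv])$ and $\partial^2_{\bv}\HH(\bv,\bu)-\beta_1I$ are compact. The form $\bz\mapsto\F_\eta''(\bg)[\bz,\bz]$ is weakly sequentially lower semicontinuous on $\U$.
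\end{lemma}
\begin{proof}
The operator $\vp'[\bv]:\Us\to\Y$ is compact, which settles the first two maps. For the third we differentiate $\vp'[\bv]^*\xi_{\bv,\bu}$. The map $(\bv,\bu)\mapsto\xi_{\bv,\bu}\in\Y'$ is $C^1$, and $\vp'[\bv]^*$ is compact. It remains to treat the operator $K$ given by $(K\bw_1,\bw_2)=\xi_{\bv,\bu}(\vp''[\bv](\bw_1,\bw_2))$. With $\psi_i=\vp'[\bv]\bw_i$,
\[
L_{\bv}\,\vp''[\bv](\bw_1,\bw_2)=-\bw_1\cdot\nabla\psi_2-\bw_2\cdot\nabla\psi_1+\Delta N''(\vp)[\psi_1,\psi_2]+S''(\vp)\psi_1\psi_2 .
\]
If $\bw_1,\bw_2$ run through weakly null sequences, then $\psi_1,\psi_2\to0$ in $\Y$. So the right-hand side tends to $0$ in $L^2(0,T;V')$. Taking $\bw_2=K\bw_1$ gives $\|K\bw_1\|\to0$, and $K$ is compact.

The second assertion follows from the definition of $B$ and \eqref{Hv}. For the last one, let $\bu=\bu_\eta(\bg)$. By \eqref{state},
\begin{equation}\label{FH}
\F_\eta(\bg')=\HH(\bv_\eta(\bg'),\bu)+(\bv_\eta(\bg'),\eta A\bu)-(\bg',\bu)\qquad\text{for all }\bg'\in\U .
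\end{equation}
This identity in fact holds for any $\bu$ in the domain of $\eta A$. Differentiate it twice at $\bg'=\bg$ and use \eqref{adj}. This gives $\F''_\eta(\bg)[\bz,\bz]=\partial_{\bv}^2\HH(\bv,\bu)[\bw,\bw]$ with $\bw=\bv_\eta'(\bg)\bz$, which is $\beta_1\|\bw\|^2$ plus a weakly continuous form.
\end{proof}

\subsection{First-order necessary optimality condition}
We call $\vs$ a \emph{sign field} of $\bg$ if $|\vs|\le1$ and $\vs\cdot\bg=|\bg|$ a.e. For $\rho>0$ and $\by\in\R^3$ let
\[
\vartheta_\rho(\by)=\frac1{2\rho}(|\by|-\kappa)_+^2,\qquad\Theta_\rho(\by)=\nabla\vartheta_\rho(\by)=\frac{(|\by|-\kappa)_+}{\rho}\,\frac{\by}{|\by|},\qquad\Theta_\rho(0)=0.
\]
The map $\Theta_\rho$ is the inverse of the subdifferential of $\gamma_\rho(\by)=\frac\rho2|\by|^2+\kappa|\by|$. Hence
\begin{equation}\label{coco}
(\Theta_\rho(\by)-\Theta_\rho(\by'))\cdot(\by-\by')\ge\rho\,|\Theta_\rho(\by)-\Theta_\rho(\by')|^2 .
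\end{equation}

\begin{theorem}\label{thm:first}
Assume (A1)--(A5) with $k=1$. Let $\bar\bg$ be a local solution of $\textbf{(CP)}_\eta$, $\eta\ge0$, and let $\bar\bu=\bu_\eta(\bar\bg)$. Then there are $\omega\ge0$ and a sign field $\vs$ of $\bar\bg$ such that, with $\rho=\beta_4+\omega$,
\begin{equation}\label{KKT}
\rho\,\bar\bg+\kappa\vs=\bar\bu\ \text{ a.e.\ in }Q,\qquad\omega(\|\bar\bg\|-M)=0 .
\end{equation}
The number $\omega$ is unique. If $\rho>0$, then $\bar\bg=\Theta_\rho(\bar\bu)$, so $\bar\bg$ vanishes exactly where $|\bar\bu|\le\kappa$. If $\rho=0$, then $|\bar\bu|\le\kappa$ a.e., and $\bar\bg$ vanishes where $|\bar\bu|<\kappa$.
\end{theorem}
\begin{proof}
Compare $\bar\bg$ with $\bar\bg+\tau(\bg-\bar\bg)$ for $\bg\in\Ua$, and let $\tau\downarrow0$. This shows that $\bar\bu=-\F_\eta'(\bar\bg)$ is a subgradient at $\bar\bg$ of the sum of $\J_\eta-\F_\eta$ and the indicator function of $\Ua$. The first summand is convex and continuous, so the sum rule gives \eqref{KKT}. It follows that $\rho|\bar\bg|=(|\bar\bu|-\kappa)_+$, whence
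\begin{equation}\label{rho}
\rho\|\bar\bg\|=\|(|\bar\bu|-\kappa)_+\| .
\end{equation}
This determines $\omega$ if $\bar\bg\ne0$, and otherwise $\omega=0$. The other claims are immediate from \eqref{KKT}.
\end{proof}

Condition \eqref{KKT} implies the variational inequality $(\beta_4\bar\bg+\kappa\vs-\bar\bu,\bg-\bar\bg)\ge0$ on $\Ua$ obtained in \cite{Bag}. We call $\bar\bg\in\Ua$ \emph{stationary} if it satisfies \eqref{KKT}.

\subsection{Second-order optimality conditions}
Let $k=2$ and let $\bar\bg$ be stationary. On $Q_+=\{\bar\bg\ne0\}$ put $\bz^\perp=\bz-(\bz\cdot\vs)\vs$. The \emph{critical cone} $\mathcal C$ consists of all $\bz\in\U$ such that
\[
\kappa(|\bz|-\vs\cdot\bz)=0\ \text{ a.e.\ in }Q\setminus Q_+,\qquad(\bar\bg,\bz)\le0\ \text{ if }\|\bar\bg\|=M,\qquad\omega(\bar\bg,\bz)=0 .
\]
Define
\[
\mathcal Q(\bz)=\F_\eta''(\bar\bg)[\bz,\bz]+\rho\|\bz\|^2+\kappa\int_{Q_+}\frac{|\bz^\perp|^2}{|\bar\bg|}\in(-\infty,+\infty],
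\]
where the last term is omitted if $\kappa=0$. Our second-order condition is
\begin{equation}\label{SOC}
\rho>0\qquad\text{and}\qquad\mathcal Q(\bz)>0\ \text{ for all }\bz\in\mathcal C\setminus\{0\}.\tag{SOC}
\end{equation}

\begin{theorem}\label{thm:second}
Assume (A1)--(A5) with $k=2$. Let $\bar\bg$ be stationary for $\textbf{(CP)}_\eta$, $\eta\ge0$.
\begin{itemize}
\item[(i)] If $\bar\bg$ is a local solution, then $\mathcal Q\ge0$ on $\mathcal C$.
\item[(ii)] Condition \eqref{SOC} holds if and only if there are $\alpha,\delta>0$ such that
\begin{equation}\label{growth}
\J_\eta(\bg)\ge\J_\eta(\bar\bg)+\alpha\|\bg-\bar\bg\|^2\qquad\text{for all }\bg\in\Ua\text{ with }\|\bg-\bar\bg\|\le\delta .
\end{equation}
\item[(iii)] Under \eqref{SOC} there are $K,\delta>0$ with the following property. Let $\bg\in\Ua$ with $\|\bg-\bar\bg\|\le\delta$. Suppose that $\omega'\ge0$, $\br\in\U$ and a sign field $\vs'$ of $\bg$ satisfy
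\[
(\beta_4+\omega')\bg+\kappa\vs'=\bu_\eta(\bg)+\br,\qquad\omega'(\|\bg\|-M)=0 .
\]
Then $\|\bg-\bar\bg\|\le K\|\br\|$. In particular $\bar\bg$ is an isolated stationary control.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\F''=\F_\eta''(\bar\bg)$ and $\be=\bg-\bar\bg$. Taylor's formula and \eqref{KKT} give
\begin{equation}\label{expand}
\J_\eta(\bg)-\J_\eta(\bar\bg)=\frac12\F''[\be,\be]+\frac\rho2\|\be\|^2+\kappa\int_Q(|\bg|-\vs\cdot\bg)+\frac\omega2(M^2-\|\bg\|^2)+o(\|\be\|^2).
\end{equation}

\textbf{Necessity of the sign of $\mathcal Q$.} Assume \eqref{growth} with some $\alpha\ge0$. We show that $\mathcal Q(\bz)\ge2\alpha\|\bz\|^2$ on $\mathcal C$.

Suppose first that $|\bz|\le m|\bar\bg|$ on $Q_+$ for some $m$. Put $\bg_\tau=c_\tau(\bar\bg+\tau\bz)$ with $c_\tau=\min\{1,M/\|\bar\bg+\tau\bz\|\}$. Since $\bz\in\mathcal C$, we have $c_\tau=1+O(\tau^2)$ and $\omega(M^2-\|\bg_\tau\|^2)=0$. Moreover
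\[
\kappa\int_Q(|\bg_\tau|-\vs\cdot\bg_\tau)=\kappa c_\tau\tau^2\int_{Q_+}\frac{|\bz^\perp|^2}{|\bar\bg+\tau\bz|+\vs\cdot(\bar\bg+\tau\bz)} .
\]
The denominator is at least $|\bar\bg|$ for $\tau\le1/(2m)$. Divide \eqref{expand} by $\tau^2$ and use dominated convergence to obtain the claim.

For general $\bz\in\mathcal C$, replace $\bz$ by $0$ on $Q_+\cap\{|\bz|>m|\bar\bg|\}$. Then add the multiple of $\bar\bg$ that restores the value of $(\bar\bg,\bz)$. The resulting $\bz_m$ lie in $\mathcal C$ and are of the kind just treated. They satisfy $\bz_m\to\bz$ and, by monotone convergence, $\mathcal Q(\bz_m)\to\mathcal Q(\bz)$. This proves the claim, and (i) is the case $\alpha=0$.

\textbf{Necessity of $\rho>0$.} Suppose $\beta_4=\omega=0$. Choose spatial gradients $\bz_n$ with $\|\bz_n\|=1$ whose supports have measure tending to $0$. For small fixed $\tau>0$, let $\bg_n=c_n(\bar\bg+\tau\bz_n)$ with $c_n=\min\{1,M/\|\bar\bg+\tau\bz_n\|\}$. Since $\bz_n\wto0$, the $c_n$ converge to some $c_\infty=1+O(\tau^2)$.

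Gradients do not affect the state, and $\bz_n\to0$ in $L^1(Q)$. Hence, by \eqref{expand},
\[
\J_\eta(\bg_n)\to\J_\eta(c_\infty\bar\bg)=\J_\eta(\bar\bg)+O(\tau^4),\qquad\|\bg_n-\bar\bg\|^2\to\tau^2+O(\tau^4).
\]
This excludes \eqref{growth} with $\alpha>0$.

\textbf{Sufficiency and stability.} Assume \eqref{SOC}, and suppose that \eqref{growth} or (iii) fails. We obtain $\bg_n\in\Ua$ with $0<\tau_n:=\|\bg_n-\bar\bg\|\to0$ and $\bz_n:=(\bg_n-\bar\bg)/\tau_n\wto\bz$. We claim that
\begin{equation}\label{contra}
\limsup_{n\to\infty}\Big\{\F''[\bz_n,\bz_n]+\rho+\frac\kappa{\tau_n^2}\int_QI_n+\frac{\omega}{2\tau_n^2}(M^2-\|\bg_n\|^2)\Big\}\le0
\end{equation}
for functions $I_n$ and $m_n\ge0$ satisfying
\begin{equation}\label{In}
I_n\ge|\bg_n|-\vs\cdot\bg_n\ \text{ in }Q,\qquad|\bg_n^\perp|^2\le m_nI_n\ \text{ in }Q_+,\qquad m_n\to|\bar\bg|\ \text{ in }L^1(Q_+).
\end{equation}

If \eqref{growth} fails, we can arrange $\J_\eta(\bg_n)-\J_\eta(\bar\bg)\le o(\tau_n^2)$. The claim then follows from \eqref{expand}, with $I_n=2(|\bg_n|-\vs\cdot\bg_n)$ and $m_n=|\bg_n|$.

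If (iii) fails, we have corresponding $\omega_n,\vs_n,\br_n$ with $\|\br_n\|=o(\tau_n)$. Here $\rho_n:=\beta_4+\omega_n\to\rho$. This follows from the analogue of \eqref{rho} if $\bar\bg\neq0$, and from $\omega_n=0$ for large $n$ otherwise. By complementarity,
\[
(\rho_n\bg_n-\rho\bar\bg,\bg_n-\bar\bg)=\frac{\rho_n+\rho}2\tau_n^2+\frac{\omega_n}2(M^2-\|\bar\bg\|^2)+\frac\omega2(M^2-\|\bg_n\|^2).
\]
Subtract \eqref{KKT} from the equation for $\bg_n$ and test with $(\bg_n-\bar\bg)/\tau_n^2$. This gives \eqref{contra} with
\[
I_n=(\vs_n-\vs)\cdot(\bg_n-\bar\bg)=(|\bg_n|-\vs\cdot\bg_n)+(|\bar\bg|-\vs_n\cdot\bar\bg).
\]
On $Q_+$ we have $I_n=(|\bg_n|+|\bar\bg|)(1-\vs_n\cdot\vs)$ and $|\bg_n^\perp|^2\le2|\bg_n|^2(1-\vs_n\cdot\vs)$. So \eqref{In} holds with $m_n=2|\bg_n|^2/(|\bg_n|+|\bar\bg|)$, since $\big|m_n-|\bar\bg|\big|\le2|\bg_n-\bar\bg|$.

We now treat both cases together. The last two terms in \eqref{contra} are nonnegative, hence bounded. Therefore $\kappa\int_{Q\setminus Q_+}(|\bz_n|-\vs\cdot\bz_n)=O(\tau_n)$, and the first condition in $\mathcal C$ holds for $\bz$ by convexity. If $\|\bar\bg\|=M$, then
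\[
2(\bar\bg,\bz_n)+\tau_n=-(M^2-\|\bg_n\|^2)/\tau_n .
\]
The right-hand side is nonpositive, and it is $O(\tau_n)$ if $\omega>0$. Thus $\bz\in\mathcal C$.

For bounded $\mz$, \eqref{In} gives $\tau_n^{-2}I_n\ge2\mz\cdot\bz_n^\perp-m_n|\mz|^2$ on $Q_+$. Integrate and let $n\to\infty$. Then let $\mz$ run through truncations of $\bz^\perp/|\bar\bg|$. We find
\[
\liminf_{n\to\infty}\tau_n^{-2}\int_QI_n\ge\int_{Q_+}\frac{|\bz^\perp|^2}{|\bar\bg|}.
\]
By Lemma \ref{lem:compact}, \eqref{contra} now yields $\mathcal Q(\bz)+\rho(1-\|\bz\|^2)\le0$. As $\|\bz\|\le1$, condition \eqref{SOC} forces $\bz=0$. Then $\rho\le0$, a contradiction.
\end{proof}

\section{The Darcy limit}\label{sec:darcy}
In this section we assume in addition:
\begin{itemize}
\item[(A6)] $k=2$, $\beta_4>0$, $\vp_0\in H^3(\Omega)\cap W$ and $\bv_Q\in L^2(0,T;H^1(\Omega;\R^3))$.
\end{itemize}
We write $\eps=\sqrt\eta$, and also $\eps=\sqrt{\eta_n}$ along a sequence. Remainders $o(\eps^{1/2})$ of vector fields refer to the norm of $L^2(Q)$.

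\subsection{The frozen optimality system}
\begin{lemma}\label{lem:convex}
Let $\Xi$ be a $\sigma$-finite measure space, $R$ a bounded self-adjoint operator on $L^2(\Xi;\R^3)$, and $\bz:\Xi\to\R^3$ measurable. For $\bv_0,\bu_0\in L^2(\Xi;\R^3)$ the system
\[
\bv=\bv_0+R\big[\Theta_\rho(\bz+\bu)-\Theta_\rho(\bz)\big],\qquad\bu=\bu_0-\beta_1R\bv
\]
has a unique solution in $L^2\times L^2$. It is Lipschitz in $(\bv_0,\bu_0)$, with a constant depending only on upper bounds for $\|R\|$, $\beta_1$ and $1/\rho$.
\end{lemma}
\begin{proof}
In this proof norms are those of $L^2(\Xi)$. Consider the functional
\[
\bg\mapsto\frac{\beta_1}2\|\bv_0+R\bg\|^2-(\bu_0,\bg)+\int_\Xi\big[\gamma_\rho(\Theta_\rho(\bz)+\bg)-\gamma_\rho(\Theta_\rho(\bz))-\bz\cdot\bg\big].
\]
The integrand is convex, vanishes at $\bg=0$ and is at least $\frac\rho2|\bg|^2$. So a minimizer $\bg$ exists. Put $\bv=\bv_0+R\bg$ and $\bu=\bu_0-\beta_1R\bv$. Then $\bu$ is a subgradient of the integral, hence a.e.\ of the integrand. This means $\Theta_\rho(\bz)+\bg=\Theta_\rho(\bz+\bu)$, which proves existence.

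For the differences of two solutions, \eqref{coco} gives
\[
\rho\|\delta\bg\|^2\le(\delta\bg,\delta\bu)=(\delta\bg,\delta\bu_0-\beta_1R\,\delta\bv_0)-\beta_1\|R\,\delta\bg\|^2 .
\]
This bounds $\delta\bg$, and the equations then bound $\delta\bv$ and $\delta\bu$.
\end{proof}

Given $\bv^\circ,\bu^\circ\in\Us$, put $\lm^\circ=\lm(\vp[\bv^\circ])$, $\ba^\circ=\ba(\vp[\bv^\circ])$ and $\bb^\circ=\bb(\bv^\circ,\bu^\circ)$. The \emph{system frozen at $(\bv^\circ,\bu^\circ)$}, with parameters $(\eta,\rho)$, is
\begin{equation}\label{frozen}
\bv=R_\eta(\lm^\circ)\big(\ba^\circ+\Theta_\rho(\bu)\big),\qquad\bu=R_\eta(\lm^\circ)\big(\bb^\circ-\beta_1\bv\big).
\end{equation}
It is uniquely solvable by Lemma \ref{lem:convex}. By \eqref{Hv}, the velocity and adjoint velocity of a stationary control solve the system frozen at themselves.

\begin{proposition}\label{prop:H1}
Let $(\bv^\circ,\bu^\circ)$ range over a bounded set, and let $\rho\ge\beta_4$. For $\eta=0$, the solutions of \eqref{frozen} are bounded in $L^2(0,T;H^1)$.
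\end{proposition}
\begin{proof}
\textbf{Regularity of the coefficients.} Let $\vp=\vp[\bv^\circ]$. Multiplication by $f'(\vp)\in L^\infty(0,T;W)$ is bounded on $W$, $V$ and $V'$. By density, $\pt f(\vp)=f'(\vp)\pt\vp$. Hence $w=-\Delta\vp+f(\vp)$ lies in $\X_0$, satisfies $w(0)\in D_1$, and solves
\[
\pt w-\Delta^3w=\Delta(\bv^\circ\cdot\nabla\vp)-\Delta^2\big((f'(\vp)+\nu)w\big)-\Delta S(\vp)+f'(\vp)\pt\vp .
\]
The last three terms are bounded in $L^2(0,T;D_{-2})$. So for $0\le\delta\le\frac12$, a bound for $\bv^\circ\cdot\nabla\vp$ in $L^2(0,T;D_{-\delta})$ bounds $w$ in $\X_{1-\delta}$, and thus $\vp$ in $C([0,T];D_{3-\delta})$. We use this three times.
\begin{itemize}
\item Since $\nabla\vp\in L^\infty(0,T;L^6)$ and $L^{3/2}\subset D_{-1/2}$, we may take $\delta=\frac12$.
\item Then $\nabla\vp\in L^\infty(0,T;L^{12})$. Since $L^{12/7}\subset D_{-1/4}$, we may take $\delta=\frac14$.
\item Then $\nabla\vp\in L^\infty(Q)$, and we may take $\delta=0$.
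\end{itemize}
Thus $\vp$ is bounded in $C([0,T];H^3)$. It follows that $\lm^\circ$ is bounded in $L^\infty(0,T;W^{2,6})$, and $\ba^\circ,\bb^\circ$ in $L^2(0,T;H^1)$.

\textbf{Regularity of $\bu$.} By Lemma \ref{lem:convex}, $\bv$ and $\bu$ are bounded in $\Us$. There are $p,q$, bounded in $L^2(0,T;V)$, with
\[
\lm^\circ\bv+\nabla p=\ba^\circ+\Theta_\rho(\bu),\qquad\lm^\circ\bu+\nabla q=\bb^\circ-\beta_1\bv .
\]
Eliminating $\bv$ gives
\[
(\lm^\circ)^2\bu+\beta_1\Theta_\rho(\bu)=\by+\nabla(\beta_1p-\lm^\circ q),\qquad\by:=\lm^\circ\bb^\circ-\beta_1\ba^\circ+q\nabla\lm^\circ ,
\]
and $\by$ is bounded in $L^2(0,T;H^1)$. Therefore
\[
\bu=\PP\,\mathcal T(\bu)+\tau\PP\by,\qquad\mathcal T(\mz):=\mz-\tau\big((\lm^\circ)^2\mz+\beta_1\Theta_\rho(\mz)\big).
\]
The expression in parentheses is strongly monotone and Lipschitz in $\mz\in\R^3$, with uniform constants. For a small fixed $\tau>0$, $\mathcal T$ is thus a pointwise contraction with some constant $\theta<1$. For $\mz\in H^1$ we then have $|\nabla\mathcal T(\mz)|\le\theta|\nabla\mz|+C|\mz|$. Moreover $\mathcal T(\mz)$ is a scalar multiple of $\mz$, so $\mathcal T$ preserves the condition $\mz\cdot\bn=0$.

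Let $\mz\in H^1$ with $\mz\cdot\bn=0$. Apply \eqref{gaffney} to $\mz$ and $\PP\mz$, which have the same curl. With the trace inequality $\|\cdot\|_{L^2(\Gamma)}^2\le\delta\|\nabla\cdot\|_{L^2}^2+C_\delta\|\cdot\|^2_{L^2}$, this gives
\[
\|\nabla\PP\mz\|_{L^2}\le(1+\delta)\|\nabla\mz\|_{L^2}+C_\delta\|\mz\|_{L^2}\qquad\text{for every }\delta>0 .
\]
The iterates $\bu^0=0$, $\bu^{j+1}=\PP\mathcal T(\bu^j)+\tau\PP\by$ converge to $\bu$ in $\Us$, with $\|\bu^j\|\le2\|\bu\|$. They satisfy $\|\nabla\bu^{j+1}\|\le(1+\delta)\theta\|\nabla\bu^j\|+C_\delta$. Choosing $(1+\delta)\theta<1$ bounds $\nabla\bu$.

\textbf{Regularity of $\bv$.} This follows from $\bv=\PP\big((\ba^\circ+\Theta_\rho(\bu))/\lm^\circ+p\nabla(1/\lm^\circ)\big)$.
\end{proof}

\subsection{The boundary layer}
Let $\bar\bg$ be stationary for $\textbf{(CP)}_0$, with velocity $\bar\bv$, adjoint velocity $\bar\bu$ and $\rho=\beta_4+\omega$. Put $\bar\lm=\lm(\vp[\bar\bv])$. By Proposition \ref{prop:H1}, the fields $\bar\bv$, $\bar\bu$ and $\bar\bg=\Theta_\rho(\bar\bu)$ have tangential traces in $L^2(\Sigma)$.

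On $\Sigma\times\R_+$, with primes denoting derivatives in $s\in\R_+$, consider
\begin{equation}\label{layer}
\left\{\begin{aligned}
&-\sV''+\bar\lm\sV=\sG:=\Theta_\rho(\bar\bu+\sU)-\Theta_\rho(\bar\bu),&\qquad&\sV|_{s=0}=-\bar\bv,\\
&-\sU''+\bar\lm\sU=-\beta_1\sV,&&\sU|_{s=0}=-\bar\bu .
\end{aligned}\right.
\end{equation}
This system has a unique solution $\sV,\sU\in L^2(\Sigma;H^2(\R_+))$. Indeed, apply Lemma \ref{lem:convex} with $R$ the Dirichlet inverse of $-\partial_s^2+\bar\lm$ and $(\bv_0,\bu_0)=-e^{-\sqrt{\bar\lm}s}(\bar\bv,\bar\bu)$. The same lemma gives uniqueness at each fixed point of $\Sigma$. The system is invariant under reflection in the tangent plane, so $\sV,\sU,\sG$ are tangential. We define
\begin{equation}\label{BB}
\BB(\bar\bg)=\int_\Sigma\int_0^\infty\Big(\sV'\cdot\sU'+\bar\lm\,\sV\cdot\sU+\frac{\beta_1}2|\sV|^2-\big[\vartheta_\rho(\bar\bu+\sU)-\vartheta_\rho(\bar\bu)-\bar\bg\cdot\sU\big]\Big)\,ds .
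\end{equation}

Let $d=\operatorname{dist}(\cdot,\Gamma)$. Fix $d_0>0$ so that $d$ and the nearest point projection $\pi$ are smooth on $\{d\le d_0\}$. For $\sZ\in L^2(\Sigma\times\R_+)$ put $\sZ^\eps(x,t)=\sZ(\pi x,t,d(x)/\eps)$ if $d(x)<d_0$, and $\sZ^\eps=0$ elsewhere. Normal coordinates show that, for $\Lambda\in C(\overline Q)$ and $\eps\to0$,
\begin{equation}\label{scale}
\|\sZ^\eps\|\le C\eps^{1/2}\|\sZ\|_{L^2},\qquad\eps^{-1/2}\sZ^\eps\wto0,\qquad\eps^{-1}(\Lambda\sZ_1^\eps,\sZ_2^\eps)\to\int_\Sigma\int_0^\infty\Lambda\,\sZ_1\cdot\sZ_2 .
\end{equation}
Let $Q_r=\{d<r\}\times(0,T)$ with $r\le d_0$. Integration along normals gives
\begin{equation}\label{strip}
\|\mz\|_{L^2(Q_r)}\le Cr^{1/2}\|\mz\|_{L^2(\Sigma)}+Cr\|(\nabla d\cdot\nabla)\mz\|_{L^2(Q_r)} .
\end{equation}

\begin{lemma}\label{lem:linear}
Let $0<\eta_n\to0$, and let $\lm_n\ge\lm_*$ converge to $\bar\lm$ in $C(\overline Q)$. Let $\bz_n\in\Us$ be bounded in $L^2(0,T;H^1)$, with traces converging to $\bz$ in $L^2(\Sigma)$. Let $\sK\in L^2(\Sigma\times\R_+)$ be tangential, and let $\sZ\in L^2(\Sigma;H^2(\R_+))$ solve $-\sZ''+\bar\lm\sZ=\sK$ with $\sZ|_{s=0}=-\bz$. Then $\by_n=R_{\eta_n}(\lm_n)(\lm_n\bz_n+\sK^\eps)$ satisfies
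\[
\by_n=\bz_n+\sZ^\eps+o(\eps^{1/2}),\qquad\eps\nabla\by_n=(\sZ')^\eps\otimes\nabla d+o(\eps^{1/2}).
\]
\end{lemma}
\begin{proof}
Put $\mathfrak a_n(\mz,\mz')=\eps^2(\nabla\mz,\nabla\mz')+(\lm_n\mz,\mz')$ and $\|\mz\|_n^2=\mathfrak a_n(\mz,\mz)$. Fix $\chi\in C_c^\infty([0,d_0))$ equal to $1$ near $0$, and fix $\delta>0$. Choose a smooth tangential $\sY$, vanishing for large $s$, with $\|\sY-\sZ\|_{L^2(\Sigma;H^2(\R_+))}\le\delta$.

We first make $\sY^\eps$ solenoidal. Let $\Psi=\bn\times\int_0^s\sY$. Since $\nabla d=-\bn\circ\pi$, for small $\eps$ we have
\[
\curl\big(\eps\chi(d)\Psi^\eps\big)=\sY^\eps+\eps\br_\eps,\qquad\br_\eps=0\ \text{ on }\Sigma,\qquad|\br_\eps|+\eps|\nabla\br_\eps|\le C_\delta .
\]
In particular $\|\eps\br_\eps\|_n=O(\eps)$.

Next we remove the remaining trace $\mz_n=\bz_n|_\Sigma+\sY|_{s=0}$ by Kato's construction \cite{Kato}. This trace is tangential and bounded in $L^2(0,T;H^{1/2}(\Gamma))$, and $\limsup\|\mz_n\|_{L^2(\Sigma)}\le C\delta$. The trace theorem gives $\Phi_n$, bounded in $L^2(0,T;H^2)$, with $\Phi_n=0$ and $\partial_{\bn}\Phi_n=\mz_n\times\bn$ on $\Sigma$. Then $\bk_n=\curl(\chi(d/\eps)\Phi_n)$ is solenoidal and has trace $\mz_n$. Applying \eqref{strip} to $\Phi_n$ and $\nabla\Phi_n$, we get
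\[
\|\bk_n\|_n\le C\big(\eps^{-1}\|\Phi_n\|_{L^2(Q_{d_0\eps})}+\|\nabla\Phi_n\|_{L^2(Q_{d_0\eps})}+\eps\|\nabla^2\Phi_n\|\big)\le(C\delta+o(1))\eps^{1/2}.
\]

The field $\be_n=\by_n-\bz_n-\sY^\eps-\eps\br_\eps+\bk_n$ belongs to $L^2(0,T;\Vd)$. Test the equation for $\by_n$ with it and integrate by parts:
\[
\|\be_n\|_n^2=-\eps^2(\nabla\bz_n,\nabla\be_n)+(\sK^\eps+\eps^2\Delta\sY^\eps-\lm_n\sY^\eps,\be_n)+\mathfrak a_n(\bk_n-\eps\br_\eps,\be_n).
\]
The first term is $O(\eps)\|\be_n\|_n$. The difference between $\eps^2\Delta\sY^\eps-\lm_n\sY^\eps$ and $(\sY''-\bar\lm\sY)^\eps$ tends to $0$ uniformly and is supported in a strip of width $O(\eps)$. Also $\|\sK+\sY''-\bar\lm\sY\|_{L^2}\le C\delta$. Altogether $\|\be_n\|_n\le(C\delta+o(1))\eps^{1/2}$, with $C$ independent of $\delta$.

Finally, $\eps\nabla\sY^\eps=(\sY')^\eps\otimes\nabla d+O(\eps)$ and $\eps\|\nabla\bz_n\|=O(\eps)$. Both claims follow from \eqref{scale} on letting $\delta\to0$.
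\end{proof}

The next proposition compares the Brinkman and Darcy problems. It uses no second-order condition.

\begin{proposition}\label{prop:compare}
Let $0<\eta_n\to0$, $\beta_4\le\rho_n\to\rho$ and $(\bv_n^\circ,\bu_n^\circ)\to(\bar\bv,\bar\bu)$ in $\Us^2$. Let $(\bv_n,\bu_n)$ and $(\tilde\bv_n,\tilde\bu_n)$ solve the system frozen at $(\bv_n^\circ,\bu_n^\circ)$, with parameters $(\eta_n,\rho_n)$ and $(0,\rho_n)$ respectively. Put $\bg_n=\Theta_{\rho_n}(\bu_n)$ and $\tilde\bg_n=\Theta_{\rho_n}(\tilde\bu_n)$.
\begin{itemize}
\item[(i)] The triple $(\tilde\bv_n,\tilde\bu_n,\tilde\bg_n)$ is bounded in $L^2(0,T;H^1)$ and tends to $(\bar\bv,\bar\bu,\bar\bg)$ in $L^2(Q)$ and in $L^2(\Sigma)$. Moreover
\begin{equation}\label{profile}
(\bv_n,\bu_n,\bg_n)=(\tilde\bv_n,\tilde\bu_n,\tilde\bg_n)+(\sV^\eps,\sU^\eps,\sG^\eps)+o(\eps^{1/2}).
\end{equation}
\item[(ii)] Suppose also that $(\bv_n^\circ,\bu_n^\circ)$ equals $(\bv_n,\bu_n)$ or $(\tilde\bv_n,\tilde\bu_n)$. Let $c_n$ and $\tilde c_n$ be numbers of the form $1+o(\eps^{1/2})$. Then
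\begin{gather}
\bv_0(\tilde c_n\tilde\bg_n)=\tilde\bv_n+o(\eps^{1/2}),\qquad\bu_0(\tilde c_n\tilde\bg_n)=\tilde\bu_n+o(\eps^{1/2}),\label{almost}\\
\J_{\eta_n}(c_n\bg_n)-\J_0(\tilde c_n\tilde\bg_n)+\frac{\rho_n-\beta_4}2\big(\|c_n\bg_n\|^2-\|\tilde c_n\tilde\bg_n\|^2\big)=\eps\,\BB(\bar\bg)+o(\eps).\label{value}
\end{gather}
\end{itemize}
\end{proposition}
\begin{proof}
Let $\lm_n,\ba_n,\bb_n$ be the frozen coefficients, and $R_n=R_{\eta_n}(\lm_n)$.

\textbf{Proof of (i).} By the continuity in Lemma \ref{lem:compact}, $(\bar\bv,\bar\bu)$ solves the system for $(\tilde\bv_n,\tilde\bu_n)$ up to errors tending to $0$. Lemma \ref{lem:convex} gives convergence in $L^2(Q)$. Proposition \ref{prop:H1} gives the bound in $L^2(0,T;H^1)$, and convergence of the traces follows by interpolation.

We claim that, uniformly in $\tau\in[0,1]$,
\begin{equation}\label{nonlin}
\Theta_{\rho_n}(\tilde\bu_n+\tau\sU^\eps)-\Theta_{\rho_n}(\tilde\bu_n)=\big[\Theta_\rho(\bar\bu+\tau\sU)-\Theta_\rho(\bar\bu)\big]^\eps+o(\eps^{1/2}).
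\end{equation}
Since $\Theta_{\rho_n}=(\rho/\rho_n)\Theta_\rho$, the error is bounded pointwise by
\[
o(1)|\sU^\eps|+C\min\big\{|\sU^\eps|,\,|\tilde\bu_n-\bar\bu\circ\pi|\big\}.
\]
For fixed $L$, \eqref{strip} gives $\|\tilde\bu_n-\bar\bu\circ\pi\|_{L^2(Q_{L\eps})}=o(\eps^{1/2})$. Outside $Q_{L\eps}$, the norm of $\sU^\eps$ is at most $C\eps^{1/2}\|\sU\|_{L^2(\{s>L\})}$. Letting $L\to\infty$ proves \eqref{nonlin}.

The differences $\delta\bv=\bv_n-\tilde\bv_n$ and $\delta\bu=\bu_n-\tilde\bu_n$ solve
\begin{equation}\label{diff}
\begin{aligned}
\delta\bv&=\big(R_n(\lm_n\tilde\bv_n)-\tilde\bv_n\big)+R_n\big[\Theta_{\rho_n}(\tilde\bu_n+\delta\bu)-\Theta_{\rho_n}(\tilde\bu_n)\big],\\
\delta\bu&=\big(R_n(\lm_n\tilde\bu_n)-\tilde\bu_n\big)-\beta_1R_n\delta\bv .
\end{aligned}
\end{equation}
Apply Lemma \ref{lem:linear} with $(\bz_n,\sK)=(\tilde\bv_n,\sG)$ and with $(\bz_n,\sK)=(\tilde\bu_n,-\beta_1\sV)$. Together with \eqref{nonlin}, it shows that $(\sV^\eps,\sU^\eps)$ solves \eqref{diff} up to errors $o(\eps^{1/2})$. Lemma \ref{lem:convex} and \eqref{nonlin} now give \eqref{profile}.

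It follows that
\[
\bv_n=R_n\big(\lm_n\tilde\bv_n+\sG^\eps+o(\eps^{1/2})\big),\qquad\bu_n=R_n\big(\lm_n\tilde\bu_n-\beta_1\sV^\eps+o(\eps^{1/2})\big).
\]
So Lemmas \ref{lem:R} and \ref{lem:linear} also give
\begin{equation}\label{grad}
\eta_n(\nabla\bv_n,\nabla\bu_n)=\eps\int_\Sigma\int_0^\infty\sV'\cdot\sU'+o(\eps).
\end{equation}

\textbf{The freezing error.} We turn to (ii). Let $(\eta,\bv,\bu,\bg,c)$ stand for either $(\eta_n,\bv_n,\bu_n,\bg_n,c_n)$ or $(0,\tilde\bv_n,\tilde\bu_n,\tilde\bg_n,\tilde c_n)$. In both cases $\eps=\sqrt{\eta_n}$. By \eqref{frozen} and \eqref{Hv},
\begin{align*}
\br_1&:=\eta A\bv+B(\bv)-\PP\bg=\PP\big[(\lm(\vp[\bv])-\lm_n)\bv-\ba(\vp[\bv])+\ba_n\big],\\
\br_2&:=\eta A\bu+\partial_{\bv}\HH(\bv,\bu)=\PP\big[(\lm(\vp[\bv])-\lm_n)\bu-\bb(\bv,\bu)+\bb_n\big].
\end{align*}
By \eqref{profile}, \eqref{scale} and the hypothesis of (ii), $\eps^{-1/2}(\bv-\bv_n^\circ,\bu-\bu_n^\circ)\wto0$. The maps in Lemma \ref{lem:compact} are $C^1$ near $(\bar\bv,\bar\bu)$, with compact derivative at that point. Hence
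\begin{equation}\label{res}
\|\br_1\|+\|\br_2\|=o(\eps^{1/2}).
\end{equation}

\textbf{Passage to true states.} Put $\hat\bv=\bv_\eta(c\bg)$ and $\hat\bu=\bu_\eta(c\bg)$. Since $\bv=\bv_\eta(\bg+\br_1)$, Theorem \ref{thm:S} gives $\hat\bv-\bv=o(\eps^{1/2})$. Next,
\[
(\eta A+B'(\hat\bv)^*)(\hat\bu-\bu)=-\br_2+\partial_{\bv}\HH(\bv,\bu)-\partial_{\bv}\HH(\hat\bv,\bu).
\]
So $\hat\bu-\bu=o(\eps^{1/2})$ by \eqref{inverse}, and \eqref{almost} is proved.

By \eqref{FH} and Taylor's formula,
\[
\F_\eta(c\bg)=\HH(\bv,\bu)+(\bv,\eta A\bu)+(\br_2,\hat\bv-\bv)+O(\|\hat\bv-\bv\|^2)-c(\bg,\bu).
\]
Since $\bg=\Theta_{\rho_n}(\bu)$, we have $\gamma_{\rho_n}(c\bg)-c\,\bg\cdot\bu=-\vartheta_{\rho_n}(\bu)+\frac{\rho_n}2(c-1)^2|\bg|^2$. Therefore
\begin{equation}\label{lagr}
\J_\eta(c\bg)+\frac{\rho_n-\beta_4}2\|c\bg\|^2=\HH(\bv,\bu)+\eta(\nabla\bv,\nabla\bu)-\int_Q\vartheta_{\rho_n}(\bu)+o(\eps).
\end{equation}

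\textbf{Comparison of the values.} We subtract the two instances of \eqref{lagr}. Since $\HH$ is $C^2$ and affine in $\bu$,
\begin{align*}
\HH(\bv_n,\bu_n)-\HH(\tilde\bv_n,\tilde\bu_n)
&=(\partial_{\bv}\HH(\tilde\bv_n,\tilde\bu_n),\delta\bv)+(B(\tilde\bv_n),\delta\bu)\\
&\quad+\tfrac12\partial^2_{\bv}\HH(\bar\bv,\bar\bu)[\delta\bv,\delta\bv]+(B'(\bar\bv)\delta\bv,\delta\bu)+o(\eps)\\
&=(\tilde\bg_n,\delta\bu)+\eps\int_\Sigma\int_0^\infty\Big(\frac{\beta_1}2|\sV|^2+\bar\lm\,\sV\cdot\sU\Big)+o(\eps).
\end{align*}
Here we used \eqref{res} for the linear terms, and Lemma \ref{lem:compact}, \eqref{profile} and \eqref{scale} for the quadratic ones. By \eqref{nonlin} and \eqref{profile},
\begin{align*}
\int_Q\big[\vartheta_{\rho_n}(\bu_n)-\vartheta_{\rho_n}(\tilde\bu_n)\big]-(\tilde\bg_n,\delta\bu)
&=\int_0^1\big(\Theta_{\rho_n}(\tilde\bu_n+\tau\delta\bu)-\Theta_{\rho_n}(\tilde\bu_n),\delta\bu\big)\,d\tau\\
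&=\eps\int_\Sigma\int_0^\infty\big[\vartheta_\rho(\bar\bu+\sU)-\vartheta_\rho(\bar\bu)-\bar\bg\cdot\sU\big]+o(\eps).
\end{align*}
These two formulas and \eqref{grad} give \eqref{value}.
\end{proof}

\subsection{Asymptotics of optimal controls}
\begin{lemma}\label{lem:stat}
Let $0<\eta_n\to0$, and let $\bg_n$ be stationary for $\textbf{(CP)}_{\eta_n}$, with associated $\bv_n,\bu_n,\rho_n$. If $\bg_n\to\bar\bg$ in $\U$, then $\bar\bg$ is stationary for $\textbf{(CP)}_0$ and $(\bv_n,\bu_n,\rho_n)\to(\bar\bv,\bar\bu,\rho)$.
\end{lemma}
\begin{proof}
Proposition \ref{prop:exist} gives $\bv_n\to\bar\bv$. Put $\lm_n=\lm(\vp[\bv_n])$. By Lemma \ref{lem:compact}, $K_n=B'(\bv_n)-\PP\lm_n$ converges in norm to a compact operator. The $\bu_n$ are bounded by \eqref{inverse}, and
\[
\bu_n=-R_{\eta_n}(\lm_n)\big(\ell'(\bv_n)+K_n^*\bu_n\big).
\]
By Lemma \ref{lem:R}, each weakly convergent subsequence converges strongly to a solution of \eqref{adj} with $\eta=0$. So $\bu_n\to\bar\bu=\bu_0(\bar\bg)$.

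If $\bar\bg\ne0$, then $\rho_n$ converges by \eqref{rho}. Otherwise $\rho_n=\beta_4$ for large $n$. We can now pass to the limit in $\bg_n=\Theta_{\rho_n}(\bu_n)$ and $(\rho_n-\beta_4)(\|\bg_n\|-M)=0$.
\end{proof}

\begin{theorem}\label{thm:limit}
Assume (A1)--(A6), and let $\mathfrak m_\eta=\min_{\Ua}\J_\eta$.
\begin{itemize}
\item[(i)] The functional $\BB$ attains its minimum $\BB_{\min}$ on the set of solutions of $\textbf{(CP)}_0$, and
\[
\mathfrak m_\eta=\mathfrak m_0+\sqrt\eta\,\BB_{\min}+o(\sqrt\eta)\qquad\text{as }\eta\downarrow0 .
\]
Every sequence of solutions of $\textbf{(CP)}_{\eta_n}$, with $0<\eta_n\to0$, is precompact in $\U$. Each of its limit points solves $\textbf{(CP)}_0$ and attains $\BB_{\min}$.
\item[(ii)] Let $0<\eta_n\to0$, let $\bg_n$ be stationary for $\textbf{(CP)}_{\eta_n}$, and let $\bg_n\to\bar\bg$ in $\U$. Then, for every $L>0$,
\[
\bg_n\big(x-\sqrt{\eta_n}\,s\,\bn(x),t\big)\to\bar\bg(x,t)+\sG(x,t,s)\quad\text{in }L^2(\Sigma\times(0,L)).
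\]
Moreover $\liminf\eta_n^{-1/4}\|\bg_n-\bar\bg\|\ge\|\sG\|_{L^2(\Sigma\times\R_+)}$.
\item[(iii)] Let $\bar\bg$ be stationary for $\textbf{(CP)}_0$ and satisfy \eqref{SOC}. Then for small $\eta$ there are local solutions of $\textbf{(CP)}_\eta$ that converge to $\bar\bg$ as $\eta\to0$. Every sequence as in (ii) with limit $\bar\bg$ satisfies
\[
\big(\bv_{\eta_n}(\bg_n),\bu_{\eta_n}(\bg_n),\bg_n\big)=(\bar\bv,\bar\bu,\bar\bg)+(\sV^\eps,\sU^\eps,\sG^\eps)+o(\eta_n^{1/4})\quad\text{in }L^2(Q).
\]
In particular $\eta_n^{-1/4}\|\bg_n-\bar\bg\|\to\|\sG\|_{L^2(\Sigma\times\R_+)}$.
\item[(iv)] Let $\bar\bg$ be stationary for $\textbf{(CP)}_0$. For a.e.\ $(x,t)\in\Sigma$, the profile $\sG(x,t,\cdot)$ vanishes identically if and only if, at $(x,t)$,
\begin{equation}\label{criterion}
\sup_{r>0}\Big|(1-e^{-r})\,\bar\bu+\frac{\beta_1}{2\bar\lm}\,re^{-r}\,\bar\bv\Big|\le\kappa .
\end{equation}
\end{itemize}
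\end{theorem}
\begin{proof}
We start with an observation on the constraint. In Proposition \ref{prop:compare}, the sum $\bg_n+\tilde\bg_n$ converges strongly and $\eps^{-1/2}(\bg_n-\tilde\bg_n)\wto0$. So $\|\bg_n\|^2-\|\tilde\bg_n\|^2=o(\eps^{1/2})$, and
\begin{equation}\label{ratio}
\|\bg_n\|/\|\tilde\bg_n\|=1+o(\eps^{1/2})\qquad\text{if }\bar\bg\neq0 .
\end{equation}

\textbf{Upper bound.} Let $\bar\bg$ solve $\textbf{(CP)}_0$. Apply Proposition \ref{prop:compare} with $(\bv_n^\circ,\bu_n^\circ,\rho_n)=(\bar\bv,\bar\bu,\rho)$. Then $(\tilde\bv_n,\tilde\bu_n,\tilde\bg_n)=(\bar\bv,\bar\bu,\bar\bg)$. Take $\tilde c_n=1$. If $\bar\bg\ne0$, take $c_n=\|\bar\bg\|/\|\bg_n\|$, which is allowed by \eqref{ratio}. If $\bar\bg=0$, take $c_n=1$ and note that $\rho=\beta_4$.

In both cases $c_n\bg_n\in\Ua$ for large $n$, and the third term in \eqref{value} vanishes. As the sequence $\eta_n$ is arbitrary,
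\begin{equation}\label{upper}
\limsup_{\eta\downarrow0}\eta^{-1/2}(\mathfrak m_\eta-\mathfrak m_0)\le\BB(\bar\bg)\qquad\text{for every solution }\bar\bg\text{ of }\textbf{(CP)}_0 .
\end{equation}

\textbf{A Darcy competitor.} Let $\bg_n\to\bar\bg$ be as in (ii). By Lemma \ref{lem:stat} we may apply Proposition \ref{prop:compare}, freezing at the velocity and adjoint velocity $(\bv_n,\bu_n)$ of $\bg_n$ and using its own $\rho_n$. Take $c_n=1$. Take $\tilde c_n=\|\bg_n\|/\|\tilde\bg_n\|$ if $\bar\bg\neq0$, and $\tilde c_n=1$ otherwise. In the latter case $\rho_n=\beta_4$ for large $n$.

For large $n$, the control $\hat\bg_n=\tilde c_n\tilde\bg_n$ is admissible and satisfies $(\rho_n-\beta_4)(\|\hat\bg_n\|-M)=0$. By \eqref{value},
\begin{equation}\label{lower}
\J_{\eta_n}(\bg_n)=\J_0(\hat\bg_n)+\eps\,\BB(\bar\bg)+o(\eps)\ge\mathfrak m_0+\eps\,\BB(\bar\bg)+o(\eps).
\end{equation}

\textbf{Proof of (i).} Let $\bg_n$ solve $\textbf{(CP)}_{\eta_n}$, and pass to a subsequence with $\bg_n\wto\bar\bg$. By Proposition \ref{prop:exist}, for every $\bg\in\Ua$,
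\[
\J_0(\bar\bg)\le\liminf\J_{\eta_n}(\bg_n)\le\limsup\J_{\eta_n}(\bg_n)\le\lim\J_{\eta_n}(\bg)=\J_0(\bg).
\]
So $\bar\bg$ solves $\textbf{(CP)}_0$, and $\J_{\eta_n}(\bg_n)\to\J_0(\bar\bg)$. Each of the three terms of $\J_{\eta_n}(\bg_n)$ satisfies the corresponding lower limit inequality, so each converges. Since $\beta_4>0$, we get $\bg_n\to\bar\bg$ strongly.

Now \eqref{lower} and \eqref{upper} show that $\bar\bg$ minimizes $\BB$ among the solutions of $\textbf{(CP)}_0$. They also give the expansion along the subsequence. Every sequence $\eta_n\to0$ has such a subsequence, so (i) follows.

\textbf{Proof of (ii).} By Proposition \ref{prop:compare}(i) and \eqref{strip}, both $\tilde\bg_n-\bar\bg$ and $\bar\bg-\bar\bg\circ\pi$ are $o(\eps^{1/2})$ in $L^2(Q_{L\eps})$. Hence \eqref{profile} gives the stated convergence, and
\[
\eps^{-1/2}\|\bg_n-\bar\bg\|_{L^2(Q_{L\eps})}\to\|\sG\|_{L^2(\Sigma\times(0,L))}.
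\]
Let $L\to\infty$.

\textbf{Proof of (iii).} By Theorem \ref{thm:second}(ii), $\bar\bg$ is the only minimizer of $\J_0$ on $\Ua\cap\{\|\bg-\bar\bg\|\le\delta\}$. By the argument for (i), the minimizers of $\J_\eta$ on this set converge strongly to $\bar\bg$. They are therefore local solutions for small $\eta$.

Now let $\bg_n\to\bar\bg$ be as in (ii). There is a sign field $\vs_n$ of $\tilde\bg_n$, hence of $\hat\bg_n$, with $\rho_n\tilde\bg_n+\kappa\vs_n=\tilde\bu_n$. By \eqref{almost},
\[
\rho_n\hat\bg_n+\kappa\vs_n=\bu_0(\hat\bg_n)+o(\eps^{1/2}).
\]
Theorem \ref{thm:second}(iii), applied with $\eta=0$, gives $\hat\bg_n=\bar\bg+o(\eps^{1/2})$. The maps $\bv_0$ and $\bu_0$ are locally Lipschitz. So \eqref{almost} yields $(\tilde\bv_n,\tilde\bu_n,\tilde\bg_n)=(\bar\bv,\bar\bu,\bar\bg)+o(\eps^{1/2})$. We conclude by \eqref{profile} and \eqref{scale}.

\textbf{Proof of (iv).} Put $r=\sqrt{\bar\lm}\,s$. If $\sG$ is replaced by $0$ in \eqref{layer}, the solution is
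\begin{equation}\label{explicit}
\sV=-e^{-r}\bar\bv,\qquad\bar\bu+\sU=(1-e^{-r})\bar\bu+\frac{\beta_1}{2\bar\lm}re^{-r}\bar\bv .
\end{equation}
Suppose $\sG(x,t,\cdot)\equiv0$. Then $\Theta_\rho(\bar\bu+\sU)$ is constant in $s$ and vanishes at $s=0$. So $|\bar\bu+\sU|\le\kappa$ for all $s$, which is \eqref{criterion}.

Conversely, \eqref{criterion} implies $|\bar\bu|\le\kappa$. Then \eqref{explicit} solves \eqref{layer} with $\sG=0$, and uniqueness completes the proof.
\end{proof}

Under \eqref{SOC}, the controls thus converge at the exact rate $\eta^{1/4}$ if and only if \eqref{criterion} fails on a subset of $\Sigma$ of positive measure. For $\beta_1=0$, \eqref{criterion} simply says that $\bar\bg=0$ at the wall. For $\beta_1>0$ it can fail even where $\bar\bg$ and $\bar\bu$ both vanish.

\begin{example}
Let $\Gamma$ be connected, $\lm\equiv1$, $\beta_2=\beta_3=0$ and $\beta_1,\beta_4>0$, and let $\vp_0$ be constant. Then $\vp[\bv]$ is constant in space and $B(\bv)=\bv$. So $\F_\eta$ is convex. Hence $\textbf{(CP)}_\eta$ has exactly one stationary control $\bg_\eta$, which is optimal and satisfies \eqref{SOC}.

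We first choose a solenoidal $\bar\bu\in C_c^\infty(\Omega;\R^3)$ and $\kappa>0$ with $\int_\Omega\Theta_{\beta_4}(\bar\bu)\ne0$. Take a solenoidal test field $\by\ne0$ and a value $\be$ of $\by$ of maximal length. Take a second solenoidal test field $\by'$ equal to $\be$ on the support of $\by$. For small $\tau>0$, the modulus of $\bar\bu=\by+\tau\by'$ is maximal only where $\bar\bu=(1+\tau)\be$. If $\kappa$ is slightly below this maximum, then $\bar\bu\cdot\be>0$ on $\{|\bar\bu|>\kappa\}$, as required.

Put $\bar\bg=\Theta_{\beta_4}(\bar\bu)$ and $\bar\bv=\PP\bar\bg=\bar\bg-\nabla p$. Choose $\bv_Q=\bar\bv+\bar\bu/\beta_1$ and $M>\|\bar\bg\|$. For every $\beta_1>0$, $\bar\bg$ solves $\textbf{(CP)}_0$ and has adjoint velocity $\bar\bu$. Both fields vanish near $\Gamma$, and $\bar\bv$ is smooth there.

The trace of $\bar\bv$ is not zero. Otherwise $p$ would be constant on $\Gamma$, and we would get $\int_\Omega\bar\bg=\int_\Omega\bar\bv+\int_\Gamma p\,\bn=0$. Since $\max_{r>0}re^{-r}=1/e$, Theorem \ref{thm:limit} gives
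\[
\lim_{\eta\downarrow0}\eta^{-1/4}\|\bg_\eta-\bar\bg\|>0\qquad\Longleftrightarrow\qquad\beta_1\|\bar\bv\|_{L^\infty(\Gamma)}>2e\kappa .
\]
Both alternatives occur as $\beta_1$ varies. Above the threshold, the optimal Brinkman force has a nonzero limiting profile in a layer of width $\sqrt\eta$ at the wall, although the optimal Darcy force is compactly supported in $\Omega$.
\end{example}

\end{document}
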